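# Phantom clusters and the limits of asymptotic normality for the Hodges–Lehmann estimator in a smooth location mixture

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the two-component location mixture with unknown symmetric shape, the Hodges–Lehmann estimator of Hunter et al. (2007) is asymptotically normal at each fixed identifiable parameter, under regularity conditions. We ask what it does when the data form a single cluster, or nearly so. For a smooth positive shape with finite third moment, we find its subsequential limit laws along every sequence of mixtures with bounded separation.

On one-cluster data the fitted locations do not merge. Their distance converges in law to a finite, strictly positive random variable, and the fitted proportion converges in law to a variable taking each of the values 0, 1/2 and 1 with positive probability.

When the true proportion $p\notin\{0,1/2,1\}$ is fixed and the true distance $s_n$ tends to zero, three thresholds appear. The fitted distance tends to zero if and only if $s_n\gg n^{-1/6}$. The Wald interval for $p$ is asymptotically valid if $s_n\gg n^{-1/10}$, whereas both its length and its coverage tend to zero if $s_n\ll n^{-1/10}$. The Wald ellipsoid is asymptotically valid if $s_n\gg n^{-1/18}$, whereas its coverage tends to zero if $s_n\ll n^{-1/18}$ and $p(1-p)\ne1/6$.

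## 1. Introduction

### 1.1. A brief overview

Let $X_1,\dots,X_n$ be independent with distribution function

$$F_\theta(x)=p\,G(x-\mu_1)+q\,G(x-\mu_2),\qquad q=1-p, \tag{1.1}$$

where $G$ is unknown and symmetric about zero. The parameter $\theta=(p,\mu_1,\mu_2)$ ranges over $\Theta=\{0\le p\le1,\ \mu_1\le\mu_2\}$. We call $s=\mu_2-\mu_1$ the *span*. Bordes et al. (2006) and Hunter et al. (2007) proved identifiability on

$$\Theta^*=\{\theta\in\Theta:\ s>0,\ p\notin\{0,1/2,1\}\}.$$

Outside $\Theta^*$ the mixture is itself symmetric. Other root-$n$ estimators were obtained from moments by Maiboroda (2009) and from characteristic functions by Butucea and Vandekerkhove (2014).

### 1.2. The estimator

With $\mathbb F_n$ the empirical distribution function, Hunter et al. (2007) minimize

$$\mathbb D_n^2(\theta)=\int_{\mathbb R}\Big\{p\big(1-\mathbb F_n(\mu_1-x)-\mathbb F_n(\mu_1+x)\big)+q\big(1-\mathbb F_n(\mu_2-x)-\mathbb F_n(\mu_2+x)\big)\Big\}^2dx.$$

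We let $\hat\theta_n\in\Theta$ be any estimator with $\mathbb D_n^2(\hat\theta_n)\le\inf_\Theta\mathbb D_n^2+o(1/n)$, the tolerance being deterministic. Exact minimizers are included, and the fitted locations are not restricted to a bounded set.

Balabdaoui (2017) proved, under explicit conditions on $G$, that $\sqrt n(\hat\theta_n-\theta)\to_d\mathcal N(0,\Sigma(\theta))$ for fixed $\theta\in\Theta^*$. She observed that the limiting quadratic form is singular outside $\Theta^*$, and found numerically that $\Sigma(\theta)$ is enormous for poorly separated components.

### 1.3. Problem, motivation and limitations

Someone fitting (1.1) does not know whether the components are well separated, or whether there are two of them. What does the estimator return if there is only one cluster? And if the components are too close, does the plug-in variance $\Sigma(\hat\theta_n)$ give a warning? We answer both questions under the following assumption.

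**(A)** $G$ has an even, strictly positive density $g$ of class $C^8$, whose derivatives up to order eight are integrable, and $\int|x|^3g(x)\,dx<\infty$.

On one-cluster data, the estimator has a positive limiting probability of reporting two equally weighted clusters farther apart than any prescribed distance (Corollary 2.3).

The plug-in variance of the proportion gives no warning. When the components are too close, the estimator moves to a wrong parameter value at which the standard error is small. For fixed $p\notin\{0,1/2,1\}$ with $pq\ne1/6$ and $s_n\to0$, the limits are as follows.

| True span | Fitted span | Fitted proportion | Coverage of Wald interval for $p$ | Coverage of Wald ellipsoid |
|---|---|---|---|---|
| $s_n\gg n^{-1/18}$ | $\sim s_n$ | $p$ | nominal | nominal |
| $n^{-1/10}\ll s_n\ll n^{-1/18}$ | $\sim s_n$ | $p$ | nominal | 0 |
| $n^{-1/6}\ll s_n\ll n^{-1/10}$ | $\gg s_n$, tends to 0 | $1/2$ or the endpoint nearer to $p$, by a fair coin | 0 | 0 |
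| $s_n=O(n^{-1/6})$ | random, of order one | in $\{0,1/2,1\}$ | 0 | 0 |

Our division into weakly and semi-strongly identified sequences follows Andrews and Cheng (2012); see Han and McCloskey (2019) for the use of reparametrizations. The theory of Andrews and Cheng assumes a compact range for the unidentified parameter and a unique minimizer of the limit criterion. Here the range is unbounded, and the parametrization is singular where the components merge. Tightness and uniqueness have to be proved.

That Wald sets can fail near non-identifiability is well known (Dufour, 1997), as is the role of curvature (Andrews and Mikusheva, 2016). For mixtures with a parametric kernel, see Chen et al. (2014) on weak identification, Heinrich and Kahn (2018) on rates, and Le et al. (2026) on weak limits. Feller et al. (2016) document poor Wald coverage in Gaussian mixtures. There the fitted span piles up at zero, which is the opposite of what happens here. We know of no earlier limit law for $\hat\theta_n$ at or near symmetric mixtures.

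Assumption (A) covers the Gaussian and logistic shapes, and Student shapes with more than three degrees of freedom. It excludes the uniform and Laplace shapes, about which we claim nothing. We also do not treat diverging true spans.

### 1.4. Organization of the paper

Section 2 gives the two general limit theorems. Section 3 applies them to merging components and to Wald confidence sets. All proofs are in Section 4.

## 2. Asymptotics of the estimator near symmetric mixtures

The $n$-th sample is drawn from $F_{\theta_n}$, where $G$ is fixed and $\theta_n\to\theta_0\in\Theta$. By translation we assume that $F_{\theta_n}$ has mean zero. Subscripts $n$ and $0$ indicate evaluation at $\theta_n$ and $\theta_0$, and a hat indicates evaluation at $\hat\theta_n$.

### 2.1. Odd cumulants as coordinates

Let $\kappa_k$ be the $k$-th cumulant of $\Delta_\theta=p\delta_{\mu_1}+q\delta_{\mu_2}$. With $b(p)=pq(p-q)$ and $\rho=(1-12pq)s^2$,

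$$\kappa_1=p\mu_1+q\mu_2,\qquad \kappa_3=b(p)s^3,\qquad \kappa_5=\kappa_3\rho .$$

Thus $\Theta^*=\{\kappa_3\neq0\}$. Put $S(\rho)=\sqrt\rho$ for $\rho\ge0$ and $S(\rho)=\sqrt{-\rho/2}$ for $\rho<0$.

**Lemma 2.1.**

1. *The map $\kappa=(\kappa_1,\kappa_3,\kappa_5)$ is a diffeomorphism from $\Theta^*$ onto $\mathbb R\times(\mathbb R\setminus\{0\})\times\mathbb R$, and*
$$2s^5\,dp=3\,d\kappa_5-5\rho\,d\kappa_3,\qquad 3\kappa_3\,\frac{ds}{s}=d\kappa_3+(1-6pq)s^3\,dp. \tag{2.1}$$
2. *The span is a continuous function of $(\kappa_3,\rho)\in\mathbb R^2$, equal to $S(\rho)$ when $\kappa_3=0$. If $\kappa_3\to0$ and $\rho\to r$, then $p\to1/2$ when $r<0$, and $pq\to0$ when $r>0$.*

Among symmetric mixtures, $\rho<0$ therefore describes two balanced components, and $\rho>0$ describes one component together with a weightless second one.

### 2.2. Deriving the limit when $\sqrt n\,\kappa_{3,n}$ converges

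Suppose that $\sqrt n\,\kappa_{3,n}\to\gamma\in\mathbb R$, so that $F_0=F_{\theta_0}$ is symmetric. Let $\phi$ and $\phi_0$ be the characteristic functions of $G$ and $F_0$. Let $H=L^2((0,\infty),t^{-2}dt)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Writing $s=S(\rho)$ and $a=s/2$, define

$$(c_\rho(t),h_\rho(t))=\begin{cases}\big(1,\ (\sin st-st)/s^3\big),&\rho>0,\\ \big(1,\ -t^3/6\big),&\rho=0,\\ \big(\cos at,\ (at\cos at-\sin at)/(2a^3)\big),&\rho<0.\end{cases}$$

In all three cases,

$$h_\rho(t)/c_\rho(t)=-t^3/6+\rho t^5/120+O(t^7)\qquad(t\to0). \tag{2.2}$$

Let $Z$ be the centred Gaussian element of $H$ with covariance $E[\sin(tX)\sin(t'X)]$, where $X\sim F_0$. Set $\eta=Z+\gamma\phi h_{\rho_0}$ and

$$Q(u,v,\rho)=\big\|c_\rho\eta-\phi_0\,(u\,t\,c_\rho+v\,h_\rho)\big\|^2,\qquad (u,v,\rho)\in\mathbb R^3.$$

**Theorem 2.2.** *Assume (A), $\theta_n\to\theta_0$ and $\sqrt n\,\kappa_{3,n}\to\gamma\in\mathbb R$.*

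1. *Almost surely, $Q$ has a unique minimizer $(u^*,v^*,\rho^*)$. It satisfies $\rho^*\ne0$, and $v^*\neq0$ if $\rho^*>0$. The law of $\rho^*$ has support $\mathbb R$.*
2. *Put $s^*=S(\rho^*)$. Put $p^*=1/2$ if $\rho^*<0$, and $p^*=\mathbb 1_{\{v^*>0\}}$ if $\rho^*>0$. Then*
$$\big(\sqrt n\,\hat\kappa_1,\ \sqrt n\,\hat\kappa_3,\ \hat\rho,\ \hat p,\ \hat s\big)\to_d(u^*,v^*,\rho^*,p^*,s^*).$$

**Corollary 2.3 (phantom clusters).** *Let the data be drawn from a single distribution $G$ satisfying (A). Then $(\hat p,\hat s)\to_d(p^*,s^*)$, where $p^*\in\{0,1/2,1\}$ and $0<s^*<\infty$ almost surely. For every $x\in\{0,1/2,1\}$ and every nonempty open interval $J\subset(0,\infty)$,*

$$\mathbb P(p^*=x,\ s^*\in J)>0.$$

The mechanism is visible in $Q$. Convolution with a balanced two-point law preserves symmetry, so it costs nothing in the population criterion. It also multiplies the sampling noise by $\cos at$, which reduces the noise. The delicate point is that this incentive does not drive $a$ to infinity.

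**Remark 2.4.** Consider a test for mixing that rejects when $\hat s$ exceeds a deterministic critical value, and that has asymptotic level at most $\alpha<1$ at $G$. Fix a mixture in $\Theta^*$ with shape $G$ whose span $s$ satisfies $\mathbb P(s^*>s)>\alpha$, with $s^*$ as in Corollary 2.3. The critical values eventually exceed $s+\epsilon$ for some $\epsilon>0$, while $\hat s\to s$ under the mixture. So the power tends to *zero*. For a given $\alpha$ this applies to all small spans, and for a given span it applies to all small $\alpha$.

Balabdaoui and Doss (2018) tried tests based on $\hat s$ and found low power even at span 3. Our result suggests why, although it does not cover their bootstrap critical values.

### 2.3. Deriving the limit when $\sqrt n\,|\kappa_{3,n}|$ diverges

In the remaining case the fitted odd cumulants are always asymptotically normal, even when $\hat p$ is inconsistent.

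**Theorem 2.5.** *Assume (A). There is a continuous map $\Omega$ from $\Theta$ to the positive definite $3\times3$ matrices, invariant under translations and constant on $\{s=0\}$, with the following property. If $\theta_n\to\theta_0$ and $\sqrt n\,|\kappa_{3,n}|\to\infty$, then*

$$\sqrt n\,\big(\kappa(\hat\theta_n)-\kappa(\theta_n)\big)\to_d\mathcal N(0,\Omega(\theta_0)).$$

*Moreover, $\hat s\to s_0$ and $\Omega(\hat\theta_n)\to\Omega(\theta_0)$ in probability.*

After centring, every sequence of mixtures with bounded spans has a subsequence covered by Theorem 2.2 or Theorem 2.5.

### 2.4. Consequences for the asymptotic variance

For fixed $\theta\in\Theta^*$, the delta method gives $\Sigma^{-1}=(D\kappa)^T\Omega^{-1}D\kappa$. By (2.1), the asymptotic variance of $\sqrt n(\hat p-p)$ is

$$\sigma^2(\theta)=\frac{1}{4s^{10}}\,(0,-5\rho,3)\,\Omega(\theta)\,(0,-5\rho,3)^T. \tag{2.3}$$

For bounded spans it has exact order $s^{-10}$, uniformly in $p$. We use these two formulas to define $\Sigma^{-1}$ and $\sigma$ whenever $s>0$.

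The next statement treats close, rare and nearly balanced components together.

**Corollary 2.6.** *Assume (A), $\theta_n\to\theta_0$ and $s_n>0$. Then, in probability,*

$$\hat s-s_n\to0\iff\sqrt n\,|b(p_n)|s_n^3\to\infty,\qquad \hat s/s_n\to1\iff\sqrt n\,|b(p_n)|s_n^5\to\infty.$$

*Under the last condition, $\sqrt n(\hat p-p_n)/\sigma(\hat\theta_n)\to_d\mathcal N(0,1)$.*

## 3. Limitations of the normal approximation: merging components

Let $\omega^2$ be the last diagonal entry of $\Omega$ on $\{s=0\}$, and let $N\sim\mathcal N(0,\omega^2)$.

**Theorem 3.1.** *Assume (A), fix $p\notin\{0,1/2,1\}$, and let $0<s_n\to0$.*

*(a) If $n^{1/10}s_n\to\infty$, then*
$$\sqrt n\,\big(s_n^5(\hat p-p),\ s_n^4(\hat s-s_n)\big)\to_d\Big(\frac32,\ \frac{1-6pq}{2b(p)}\Big)N.$$

*(b) If $n^{1/10}s_n\to\tau\in(0,\infty)$, then $(\hat p,\hat s/s_n)\to_d(P,T)$, the unique solution in $(0,1)\times(0,\infty)$ of*
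$$b(P)T^3=b(p),\qquad \big(1-12P(1-P)\big)T^2=1-12pq+\frac{N}{b(p)\tau^5}.$$

*(c) If $n^{1/10}s_n\to0$ and $n^{1/6}s_n\to\infty$, then, with $r_n=(\sqrt n\,|b(p)|s_n^3)^{-1/2}$,*
$$(\hat p,\ \hat s/r_n)\to_d\Big(\tfrac12\mathbb 1_{\{N<0\}}+\mathbb 1_{\{p>1/2\}}\mathbb 1_{\{N>0\}},\ S(N)\Big).$$

*(d) If $n^{1/6}s_n\to\tau\in[0,\infty)$, then Theorem 2.2 applies with $\rho_0=0$ and $\gamma=b(p)\tau^3$.*

For $\alpha\in(0,1)$, the Wald interval and the Wald ellipsoid are

$$\hat p\pm z_{1-\alpha/2}\,\sigma(\hat\theta_n)/\sqrt n,\qquad \big\{\theta:\ n(\hat\theta_n-\theta)^T\Sigma^{-1}(\hat\theta_n)(\hat\theta_n-\theta)\le\chi^2_{3,1-\alpha}\big\}.$$

They are defined when $\hat s>0$, an event whose probability tends to one. We evaluate $\Omega$ at the true shape $G$, so the failures below are not caused by estimating the shape.

**Theorem 3.2.** *Assume (A), fix $p\notin\{0,1/2,1\}$, and let $0<s_n\to0$.*

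1. *If $n^{1/10}s_n\to\infty$, the coverage of the interval tends to $1-\alpha$. If $n^{1/10}s_n\to0$, its coverage tends to $0$ and its length tends to $0$ in probability.*
2. *If $n^{1/18}s_n\to\infty$, the coverage of the ellipsoid tends to $1-\alpha$. If $n^{1/18}s_n\to0$ and $pq\ne1/6$, it tends to $0$.*

The threshold $n^{-1/18}$ can be avoided. By Theorem 2.5, the Wald ellipsoid formed in the coordinates $\kappa$ and mapped back to $\Theta$ has the nominal limiting coverage as soon as $n^{1/6}s_n\to\infty$.

In contrast, no estimator recovers $p$ below $n^{-1/10}$ uniformly over shapes near the Gaussian. This follows from a standard moment-matching argument (compare Wu and Yang, 2020). Here alone the shapes vary with $n$.

**Proposition 3.3.** *Let $p,p'\in(0,1/2)$, $0<s_n=o(n^{-1/10})$ and $s_n'=(b(p)/b(p'))^{1/3}s_n$. There are shapes $G_n,G_n'$ that satisfy (A), are log-concave for large $n$ and converge to $\mathcal N(0,1)$, with the following property. The total variation distance between $n$-samples from the centred mixtures $(p,s_n,G_n)$ and $(p',s_n',G_n')$ tends to zero.*

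**Example 3.4.** For $G=\mathcal N(0,1)$,

$$\omega^2=1200\pi-\frac{51200}{9\sqrt3}\approx485.4.$$

Hence $s^{10}\sigma^2(\theta)\to9\omega^2/4\approx1092$ as $s\to0$. For comparison, the Monte Carlo variances of Balabdaoui (2017) at $s=1$ reach 1600. According to the leading term, a standard error of $0.1$ for $\hat p$ at $s=1/2$ requires about $10^8$ observations.

## 4. Proofs

### 4.1. Coordinates and the Fourier form of the criterion

**Proof of Lemma 2.1.** Put $x=(p-q)s$ and $y=pqs^2$. The pair $(x,y)$ ranges over $\mathbb R\times[0,\infty)$, and

$$s^2=x^2+4y,\qquad\kappa_3=xy,\qquad\rho=x^2-8y.$$

If $\kappa_3\ne0$, then $x$ has the sign of $\kappa_3$ and solves $x^2-8|\kappa_3|/|x|=\rho$. The left side increases strictly from $-\infty$ to $\infty$ with $|x|$, which proves bijectivity. The $p$-derivatives of $b(p)$ and $b(p)(1-12pq)$ are $-(1-6pq)$ and $-(1-30pq+120p^2q^2)$. Substitution gives (2.1), so $D\kappa$ is invertible on $\Theta^*$.

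If $\kappa_3=0$, then $(x,y)=(0,-\rho/8)$ for $\rho\le0$, and $(x,y)=(\pm\sqrt\rho,0)$ for $\rho>0$. Also $|\kappa_3|^{2/3}+|\rho|\ge cs^2$ for some $c>0$, because $b(p)$ and $1-12pq$ have no common zero. Part 2 follows by taking limit points of $(p,s)$. □

Let $\chi_\theta$ be the characteristic function of $\Delta_\theta$, and let $\varphi_n$ be the empirical characteristic function. Write $\phi_0=\phi\chi_{\theta_0}$ whether or not $F_0$ is symmetric. By (A), $|\phi(t)|\le C(1+t)^{-8}$.

The function squared in $\mathbb D_n^2$ equals, for almost every $x$, the expectation of $\operatorname{sgn}(Y)\mathbb 1_{\{|x|<|Y|\}}$, where $Y$ has characteristic function $\varphi_n\bar\chi_\theta$. Plancherel's identity gives

$$\mathbb D_n^2(\theta)=\frac4\pi\|M_n(\theta)\|^2,\qquad M_n(\theta)=\operatorname{Im}(\varphi_n\bar\chi_\theta).$$

This form is close to the contrast of Butucea and Vandekerkhove (2014). With $\xi_n=\sqrt n(\varphi_n-\phi\chi_{\theta_n})$,

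$$M_n(\theta)=\phi\operatorname{Im}(\chi_{\theta_n}\bar\chi_\theta)+n^{-1/2}\operatorname{Im}(\xi_n\bar\chi_\theta). \tag{4.1}$$

We have $\|e^{itx}-e^{ity}\|^2=\pi|x-y|$. So the Hilbert space central limit theorem applies, in the complexification of $H$, to samples from $F_0$. We can couple $X'\sim F_{\theta_n}$ and $X\sim F_0$ so that $E|X'-X|\to0$. The two normalized empirical processes then differ by at most $\pi E|X'-X|$ in mean square. Hence $\xi_n\to_d\xi$, the centred Gaussian element with the covariance of $e^{itX}-1$. When $F_0$ is symmetric, $\operatorname{Im}\xi=Z$.

By Skorokhod's representation we may assume that $\xi_n\to\xi$ almost surely, generating $\hat\theta_n$ from its conditional law given $\xi_n$. The proofs of Theorems 2.2 and 2.5 are then pathwise. Comparison with $\theta_n$ in (4.1) gives

$$\|M_n(\hat\theta_n)\|=O(n^{-1/2}),\qquad\|\phi\operatorname{Im}(\chi_{\theta_n}\bar\chi_{\hat\theta_n})\|=O(n^{-1/2}). \tag{4.2}$$

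The entire function $j(y)=\sin(\sqrt y)/\sqrt y$ has bounded derivatives of every order on $[0,\infty)$. The imaginary part of $e^{-it\kappa_1}\chi_\theta$ is $q\sin(pst)-p\sin(qst)$. Denoting the real part by $c_\theta$, we obtain

$$e^{-it\kappa_1}\chi_\theta=c_\theta+i\kappa_3h_\theta,\qquad h_\theta(t)=t^3\int_0^1j'\big(s^2t^2\{q^2+x(p^2-q^2)\}\big)\,dx. \tag{4.3}$$

Both functions are continuous in $\theta$, with $|c_\theta|\le1$ and $|h_\theta|\le Ct^3$. When $\kappa_3=0$ they are the functions $c_\rho,h_\rho$ of Section 2.2.

**Lemma 4.1.** *There are jointly continuous functions $e_k(t;\theta,\theta')$, $k=1,3,5,7$, invariant under common translations of $\theta$ and $\theta'$, such that*

$$\operatorname{Im}(\chi_\theta\bar\chi_{\theta'})=\sum_k\{\kappa_k(\theta)-\kappa_k(\theta')\}\,e_k.$$

*They satisfy $e_k=(-1)^{(k-1)/2}t^k/k!+O(t^{k+2})$ at $t=0$, with no remainder if all four locations coincide. On compact parameter sets, $|e_k|\le C(t+t^7)$ and, for some $c>0$,*

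$$\|\phi\operatorname{Im}(\chi_\theta\bar\chi_{\theta'})\|\ge c\,|\kappa(\theta)-\kappa(\theta')|. \tag{4.4}$$

**Proof.** The product $\chi_\theta\bar\chi_{\theta'}$ is the characteristic function of a law $\nu$ carried by the four differences $x_1,\dots,x_4$ of the locations. Let $\sum_{l=0}^3L_{2l+1}(t)z^l$ be the Hermite interpolation polynomial of $z\mapsto t\,j(t^2z)$ at $x_1^2,\dots,x_4^2$.

By Newton's formula, the $L_k$ are jointly continuous in $t$ and the nodes, and are bounded by $C(t+t^7)$ for bounded nodes. Interpolation reproduces cubics. Hence $L_k=(-1)^{(k-1)/2}t^k/k!+O(t^9)$, with no remainder if all nodes vanish. Since $\sin tx=x\,t\,j(t^2x^2)$,

$$\int\sin(tx)\,d\nu(x)=\sum_kL_k(t)\int x^k\,d\nu(x).$$

The odd cumulants of $\nu$ are $\delta_k=\kappa_k(\theta)-\kappa_k(\theta')$. Every term in the cumulant expansion of an odd moment contains an odd cumulant. So $\int x^kd\nu=\delta_k+\sum_{l<k,\ l\text{ odd}}T_{kl}\delta_l$, for fixed polynomials $T_{kl}$ in the cumulants of $\nu$ without constant term. Take $e_l=L_l+\sum_{k>l}T_{kl}L_k$.

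The four functions $\phi e_k$ are linearly independent, by their behaviour at zero. Their Gram matrix is continuous in $(\theta,\theta')$ by dominated convergence. This gives (4.4). □

The next lemma controls fits that escape to infinity. It also holds along subsequences.

**Lemma 4.2.** *Let $\theta_n'$ leave every compact subset of $\Theta$.*

1. *If $\theta_0\in\Theta^*$, then $\liminf\|M_n(\theta_n')\|>0$.*
2. *Let $\theta_0\notin\Theta^*$ and $n^{-1/2}\le\epsilon_n\to0$. If $\epsilon_n^{-1}\operatorname{Im}\varphi_n\to B$ in $H$, then*
$$\liminf\epsilon_n^{-2}\|M_n(\theta_n')\|^2\ge\tfrac12\min_u\|B-ut\phi_0\|^2.$$

**Proof.** In this proof $p,q,\mu_1,\mu_2,\chi$ refer to $\theta_n'$. Put $m=(\mu_1+\mu_2)/2$ and $a=(\mu_2-\mu_1)/2$. We pass to subsequences freely, and need only consider those with $\|M_n(\theta_n')\|\to0$.

By reflection, assume $m\ge0$, so that $\mu_2=m+a\to\infty$. Assume that $p$ converges and that $m,a$ converge in $[0,\infty]$. Since $\|\varphi_n-\phi_0\|\to0$,

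$$2ie^{it\mu_2}\operatorname{Im}(\phi_0\bar\chi)=\phi_0\,(q+pe^{2ita})-\bar\phi_0\,(qe^{2it\mu_2}+pe^{2itm})\to0$$

locally in $L^2$. Take weak limits using the Riemann–Lebesgue lemma. If $a$ had a finite limit, we would get $\phi_0(q+pe^{2ita})=0$ at the limiting values, which is false near $t=0$. So $a\to\infty$, and two cases remain.

*(i) The limit of $m$ is finite.* Then $q\phi_0=p\bar\phi_0e^{2itm}$ at the limiting values. Thus $p\to1/2$ and $F_0$ is symmetric about $\lim m$. Since $F_0$ has mean zero, $m\to0$.

*(ii) The limit of $m$ is infinite.* Then $q\to0$, and so $\operatorname{Im}(\phi_0e^{-it\mu_1})\to0$ locally in $L^2$. The Riemann–Lebesgue lemma excludes $|\mu_1|\to\infty$. Again $F_0$ is symmetric, and $\mu_1\to0$.

This proves part 1. For part 2, take a subsequence attaining the lower limit, which we may assume finite. In both cases $\operatorname{Im}\chi\to0$ pointwise and boundedly, so $(\operatorname{Re}\xi_n)\operatorname{Im}\chi\to0$ in $H$. Hence

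$$\epsilon_n^{-1}M_n(\theta_n')=B\operatorname{Re}\chi-\phi c_{\theta_n}\,\epsilon_n^{-1}\operatorname{Im}\chi+o(1)\quad\text{in }H.$$

It follows that $\epsilon_n^{-1}\operatorname{Im}\chi$ is bounded in $L^2(I)$, for a compact interval $I\subset(0,\infty)$ on which $\phi_0>1/2$. In cases (i) and (ii) respectively,

$$\operatorname{Im}\chi=m\{t\cos at+o(1)\}+(q-p)\{\sin at+o(1)\},\qquad \operatorname{Im}\chi=p\mu_1\{t+o(1)\}+q\{\sin\mu_2t\},$$

with errors uniform on bounded intervals. In each case the Gram matrix in $L^2(I)$ of the two functions in braces has a nonsingular diagonal limit. So the two coefficients are $O(\epsilon_n)$.

Along a further subsequence there are therefore $u,v\in\mathbb R$ such that $\epsilon_n^{-1}M_n(\theta_n')$ equals

$$(B-ut\phi_0)\cos at-v\phi_0\sin at\qquad\text{or}\qquad B-ut\phi_0-v\phi_0\sin\mu_2t,$$

up to $o(1)$ in $L^2(J)$, for every compact interval $J\subset(0,\infty)$. By the Riemann–Lebesgue lemma, the limit of its squared norm is at least $\frac12\int_J(B-ut\phi_0)^2t^{-2}dt$. Let $J$ increase to $(0,\infty)$. □

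### 4.2. Proofs of Theorem 2.2 and Corollary 2.3

Put $V=\inf Q$ and $V_1=\min_u\|\eta-ut\phi_0\|^2$.

**Lemma 4.3.** *The law of $\eta$ is a nondegenerate Gaussian measure on $H$. Moreover, almost surely:*

1. *$K\eta\notin L^2((0,\infty),dt)$, simultaneously for all nonzero finite linear combinations $K$ of functions $\cos\lambda t$, $\lambda\ge0$;*
2. *$V<V_1/2$.*

**Proof.** Suppose that $\langle k,Z\rangle$ has variance zero. Since $F_0$ has a positive density $f_0$, continuity gives $\langle k,\sin(x\,\cdot)\rangle=0$ for all $x$. The functions $2\sin(xt)/t$, $x>0$, are the Fourier transforms of the indicators of symmetric intervals. These indicators span a dense subspace of the even functions in $L^2(\mathbb R)$. So $k=0$.

*Part 1.* The drift $\gamma\phi h_{\rho_0}$ lies in $L^2(dt)$, so it suffices to treat $Z$. This process has a locally absolutely continuous version with $EZ'(t)^2\le EX^2$. Also $EZ(t)^2=(1-\phi_0(2t))/2\to1/2$. For $0<\delta<1$ and $k\in\mathbb N$, let $E_k$ be the event that $|Z|\ge\delta$ on $[k,k+\delta^2]$. For large $k$,

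$$\mathbb P(E_k^c)\le\mathbb P(|Z(k)|<2\delta)+\delta^{-1}E\int_k^{k+\delta^2}|Z'|\le C\delta.$$

By Fatou's lemma, infinitely many $E_k$ occur with probability at least $1-C\delta$. Almost surely, then, this happens for some $\delta$.

The translates of $K$ lie in a finite-dimensional space of analytic functions and have the same supremum norm. Equivalence of norms gives $\inf_k\int_k^{k+\delta^2}K^2>0$. Hence $\int K^2Z^2=\infty$.

*Part 2.* Let $\mathcal F$ denote the Fourier transform, and let $\mathbb W$ be a standard Brownian motion. Comparing covariances, we may write

$$Z(t)/t=\mathcal Fz(t),\qquad z(x)=\tfrac12\mathbb W\big(\mathbb P(|X|>|x|)\big).$$

The third moment condition gives $z\in L^1\cap L^2$ almost surely. The formulas for $h_\rho$ show that $\phi h_{\rho_0}/t$ is also the transform of an even function in $L^1\cap L^2$; for $\rho_0=0$ this function is $g''/6$.

Let $R=\eta-u_1t\phi_0$ be the residual attaining $V_1$. Then $R/t=\mathcal Fr$ for an even $r\in L^1\cap L^2$. Up to a deterministic constant,

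$$\int r=\int z-\frac{\int zf_0}{\int f_0^2}.$$

This variable is Gaussian. Its variance is that of $X-\{F_0(X)-1/2\}/\int f_0^2$, which is positive because $X$ is unbounded. So $\int r\ne0$ almost surely.

For $\rho=-8a^2$, the functions $tc_\rho,h_\rho$ span the same space as $t\cos at,\sin at$. Therefore

$$V\le\|R\cos at\|^2-\frac{\langle R\cos at,\phi_0\sin at\rangle^2}{\|\phi_0\sin at\|^2}.$$

We have $\|\phi_0\sin at\|^2\le\pi a/2$, and Plancherel's identity gives

$$\|R\cos at\|^2=\frac{V_1}2+\frac\pi2(r*r)(2a),\qquad \langle R\cos at,\phi_0\sin at\rangle=\frac\pi4\int_{-2a}^{2a}r*f_0.$$

As $a\to\infty$ we obtain

$$V-\frac{V_1}2\le\frac\pi2(r*r)(2a)-\frac{\pi(\int r)^2+o(1)}{8a}.$$

The first term on the right is integrable in $a$, whereas $1/a$ is not integrable at infinity. So the right side is negative for some $a$. □

**Proof of Theorem 2.2.**

*Step 1: limit points minimize $Q$.* By (4.3), $\sqrt n\operatorname{Im}\varphi_n\to\eta$ in $H$. Let $\theta_n'$ be such that $(\sqrt n\kappa_1,\sqrt n\kappa_3,\rho)(\theta_n')\to(u,v,\rho)$. It is bounded by Lemma 2.1. By (4.3),

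$$\operatorname{Re}\chi_{\theta_n'}\to c_\rho,\qquad\sqrt n\operatorname{Im}\chi_{\theta_n'}\to utc_\rho+vh_\rho$$

pointwise, the second sequence being dominated by $C(t+t^3)$. Now

$$\sqrt nM_n(\theta_n')=\sqrt n\operatorname{Im}\varphi_n\operatorname{Re}\chi_{\theta_n'}-\phi c_{\theta_n}\sqrt n\operatorname{Im}\chi_{\theta_n'}-\operatorname{Re}\xi_n\operatorname{Im}\chi_{\theta_n'}.$$

The last term tends to zero in $H$, so $n\|M_n(\theta_n')\|^2\to Q(u,v,\rho)$. By Lemma 2.1, every $(u,v,\rho)$ is reached in this way. Thus

$$\limsup n\|M_n(\hat\theta_n)\|^2\le V<V_1/2.$$

Lemma 4.2 with $\epsilon_n=n^{-1/2}$ shows that $\hat\theta_n$ is bounded. By (4.2) and (4.4), so is $(\sqrt n\hat\kappa_1,\sqrt n\hat\kappa_3,\hat\rho)$. Each of its limit points minimizes $Q$. In particular, a minimizer exists.

*Step 2: no minimizer has $\rho=0$.* Fix $u,v$ and put $R=\eta-\phi_0(ut+vh_0)$, where $h_0=-t^3/6$. For $\rho=-8a^2$ we have $|h_\rho-c_\rho h_0|\le Ca^2t^5$. Hence, as $a\to0$,

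$$Q(u,v,\rho)=\|R\cos at\|^2+O(a^2)=Q(u,v,0)-\|R\sin at\|^2+O(a^2).$$

By Fatou's lemma and Lemma 4.3 with $K=1$,

$$\liminf_{a\to0}a^{-2}\|R\sin at\|^2\ge\int_0^\infty R^2\,dt=\infty.$$

So $Q(u,v,\rho)<Q(u,v,0)$ for small $a>0$. Also, a minimizer with $\rho>0$ has $v\ne0$, since $Q(u,0,\rho)\ge V_1>V$ for such $\rho$.

*Step 3: uniqueness.* We deduce uniqueness from differentiability of the optimal value, in the spirit of Kim and Pollard (1990) and Cox (2020). We use the following theorem of Phelps (1978): a real Lipschitz function on a separable Banach space is Gateaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure.

Each $Q(u,v,\rho)^{1/2}$ is a 1-Lipschitz function of $\eta\in H$, and hence so is $V^{1/2}$. Thus $V$ is almost surely Gateaux differentiable at $\eta$. Let $(u,v,\rho)$ be a minimizer, with residual $R=c_\rho\eta-\phi_0(utc_\rho+vh_\rho)$. For $k\in H$ and real $\epsilon$,

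$$V(\eta+\epsilon k)\le\|R+\epsilon c_\rho k\|^2,$$

with equality at $\epsilon=0$. So the gradient of $V$ is $2c_\rho R$. If $(u',v',\rho')$ is another minimizer, it follows that

$$(c_\rho^2-c_{\rho'}^2)\eta=\phi_0\big\{c_\rho(utc_\rho+vh_\rho)-c_{\rho'}(u'tc_{\rho'}+v'h_{\rho'})\big\}.$$

The right side lies in $L^2(dt)$, so Lemma 4.3 forces $c_\rho^2=c_{\rho'}^2$. By Step 2, either $\rho=\rho'<0$ or both are positive. The right side now vanishes, and (2.2) gives $u=u'$, $v=v'$ and $v\rho=v\rho'$. If both $\rho,\rho'$ are positive, then $v\ne0$, so $\rho=\rho'$ in this case too.

Steps 1–3 give convergence of $(\sqrt n\hat\kappa_1,\sqrt n\hat\kappa_3,\hat\rho)$. Lemma 2.1 then gives convergence of $(\hat p,\hat s)$, because $p-1/2$ has the sign of $\kappa_3$ on $\Theta^*$.

*Step 4: full support.* Fix $\rho_1\neq0$ and $\epsilon>0$. Choose a compact interval $I\subset(0,\infty)$ on which $\phi_0$ and $c_{\rho_1}$ exceed $1/2$. For $0<\delta<1/2$, put

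$$\eta_\delta=\phi_0\,\frac{h_{\rho_1}}{c_{\rho_1}}\,\mathbb 1_{\{|c_{\rho_1}|\ge\delta\}}\in H.$$

Let $Q_I(\rho)$ be the minimum of $Q$ over $(u,v)$, with $\eta$ replaced by $\eta_\delta$ and the integral restricted to $I$. It does not depend on $\delta$. It is continuous in $\rho$, since $tc_\rho$ and $h_\rho$ are linearly independent on $I$.

If $Q_I(\rho)=0$, then $c_\rho h_{\rho_1}=c_{\rho_1}(utc_\rho+vh_\rho)$ on $I$, and hence everywhere by analyticity. By (2.2), $u=0$, $v=1$ and $\rho=\rho_1$.

As $\rho\to\pm\infty$, use the bases $\{t,\sin st\}$ and $\{t\cos at,\sin at\}$. The Riemann–Lebesgue lemma gives

$$\liminf_{|\rho|\to\infty}Q_I(\rho)\ge\tfrac12\min_u\int_I(\eta_\delta-ut\phi_0)^2t^{-2}dt>0.$$

Thus $Q\ge c>0$ on $\{|\rho-\rho_1|\ge\epsilon\}$ when $\eta=\eta_\delta$, with $c$ independent of $\delta$. On the other hand,

$$Q(0,1,\rho_1)=\|\phi_0h_{\rho_1}\mathbb 1_{\{|c_{\rho_1}|<\delta\}}\|^2<c$$

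for small $\delta$. By the Lipschitz property, every minimizer satisfies $|\rho-\rho_1|<\epsilon$ for all $\eta$ in a ball around $\eta_\delta$. A nondegenerate Gaussian measure charges every ball. □

**Proof of Corollary 2.3.** Apply Theorem 2.2 with $s_n=0$, so that $\eta=Z$. Replacing $Z$ by $-Z$ preserves its law, fixes $\rho^*$ and changes the sign of $v^*$. The claim now follows from the full support of $\rho^*$. □

### 4.3. Proofs of Theorem 2.5 and Corollary 2.6

**Proof of Theorem 2.5.**

*Step 1: the rate.* If $\theta_0\in\Theta^*$, then $\hat\theta_n$ is bounded by (4.2) and part 1 of Lemma 4.2. Otherwise apply part 2 with $\epsilon_n=|\kappa_{3,n}|$, along subsequences on which $\kappa_{3,n}$ has constant sign. Here $B=\pm\phi h_{\rho_0}$ is not a multiple of $t\phi_0$, while $\|M_n(\hat\theta_n)\|=o(\epsilon_n)$. So $\hat\theta_n$ is again bounded. By (4.2) and (4.4), $\sqrt n(\kappa(\hat\theta_n)-\kappa(\theta_n))$ is bounded.

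*Step 2: linearization.* The seventh cumulant is $\kappa_7=\kappa_3s^4(1-60pq+360p^2q^2)$. Differentiating and using (2.1) gives

$$d\kappa_7=s^4P_3(p)\,d\kappa_3+s^2P_5(p)\,d\kappa_5 \tag{4.5}$$

on $\Theta^*$, for polynomials $P_3,P_5$. With the $e_k$ evaluated at $(\theta,\theta)$, define on all of $\Theta$

$$\ell_1=e_1,\qquad\ell_3=e_3+s^4P_3(p)e_7,\qquad\ell_5=e_5+s^2P_5(p)e_7.$$

These are linearly independent on every interval $(0,\epsilon)$. At $s=0$ they equal $t,\,-t^3/6,\,t^5/120$, whatever the value of $p$.

Let $\theta_n'$ satisfy $\sqrt n(\kappa(\theta_n')-\kappa(\theta_n))\to w=(w_1,w_3,w_5)$. By Lemma 2.1 such a sequence exists for every $w$. Uniformly on the segment from $\kappa(\theta_n)$ to $\kappa(\theta_n')$,

$$\kappa_3/\kappa_{3,n}\to1,\qquad\rho-\rho_n=O\big(1/(\sqrt n\,|\kappa_{3,n}|)\big). \tag{4.6}$$

In particular, $\kappa_3$ keeps its sign. By Lemma 2.1, the parameter on the segment tends uniformly to $\theta_0$ if $s_0>0$, and its span tends uniformly to zero if $s_0=0$. In either case the coefficients in (4.5), the functions $e_k(\cdot;\theta_n,\theta_n')$ and $\chi_{\theta_n'}$ converge to their values at $\theta_0$.

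Integrate (4.5) along the segment. Then (4.1), Lemma 4.1 and dominated convergence give

$$\sqrt nM_n(\theta_n')\to\operatorname{Im}(\xi\bar\chi_{\theta_0})-\phi\sum_kw_k\ell_k\quad\text{in }H.$$

Every limit point of $\sqrt n(\kappa(\hat\theta_n)-\kappa(\theta_n))$ therefore minimizes the norm of the right side. The minimizer is unique and has law $\mathcal N(0,\Omega(\theta_0))$, where

$$\Omega=A^{-1}\Gamma A^{-1},\qquad A_{kl}=\langle\phi\ell_k,\phi\ell_l\rangle,$$

and $\Gamma(\theta)$ is the covariance matrix of the variables $\langle\phi\ell_k,\operatorname{Im}(e^{itX}\bar\chi_\theta)\rangle$ for $X\sim F_\theta$.

*Step 3: properties of $\Omega$.* These variables are jointly continuous in $(X,\theta)$ and are $O(1+|X|^{1/2})$ locally uniformly in $\theta$. So $\Omega$ is continuous. By construction it is translation invariant and constant on $\{s=0\}$. The limits of $\hat s$ and $\Omega(\hat\theta_n)$ follow from Step 2.

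Finally, let $\ell$ be a linear combination of the $\ell_k$ whose associated variable has variance zero. Since $F_\theta$ has full support, $\langle\phi\ell,\operatorname{Im}(e^{itx}\bar\chi_\theta)\rangle$ is constant in $x$. Differentiating gives

$$\operatorname{Re}\int_0^\infty e^{itx}\,\phi\,\ell\,\bar\chi_\theta\,t^{-1}dt=0\qquad\text{for all }x.$$

The integrand is integrable, so Fourier uniqueness gives $\phi\ell\bar\chi_\theta=0$. Thus $\ell$ vanishes near zero, and its coefficients vanish. Hence $\Gamma$ is positive definite. □

**Proof of Corollary 2.6.** The first equivalence follows from Theorems 2.2 and 2.5, because $s^*$ is not constant. Put $\lambda_n=\sqrt n\,|\kappa_{3,n}|s_n^2$.

If $\lambda_n\to\infty$, Theorem 2.5 applies. By (4.6), the pair $(\kappa_3/s_n^3,\rho/s_n^2)$ varies by $o_p(1)$ on the segment from $\kappa(\theta_n)$ to $\kappa(\hat\theta_n)$, starting from a bounded point. Lemma 2.1 and scaling give $s/s_n\to1$ uniformly on the segment. Integrating (2.1),

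$$2\sqrt n\,s_n^5(\hat p-p_n)=\sqrt n\{3(\hat\kappa_5-\kappa_{5,n})-5\rho_0(\hat\kappa_3-\kappa_{3,n})\}+o_p(1). \tag{4.7}$$

With (2.3), this gives the studentized limit.

Conversely, suppose that $\hat s/s_n\to1$ and that $\lambda_n\le L$ along a subsequence. By the first equivalence, Theorem 2.5 applies, so $\hat\kappa_3/\kappa_{3,n}\to1$. Since $|\kappa_5|\le2|\kappa_3|s^2$, we get $\sqrt n|\hat\kappa_5-\kappa_{5,n}|\le5L$ with probability tending to one. This contradicts the nondegenerate normal limit. □

### 4.4. Proofs for Section 3

**Proof of Theorem 3.1.** Part (d) is immediate. In the other cases Theorem 2.5 gives

$$\hat\kappa_3-\kappa_{3,n}=O_p(n^{-1/2}),\qquad\hat\kappa_3/\kappa_{3,n}\to_p1,\qquad\sqrt n(\hat\kappa_5-\kappa_{5,n})\to_dN.$$

For (a), the first coordinate is (4.7) with $\rho_0=0$. The same integration shows that the proportion tends uniformly to $p$ on the segment. Integrating the second identity in (2.1) then gives the second coordinate.

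For (b), we have

$$\big(\hat\kappa_3/s_n^3,\ \hat\rho/s_n^2\big)\to_d\big(b(p),\ 1-12pq+N/(b(p)\tau^5)\big),$$

and part 1 of Lemma 2.1 applies after rescaling.

For (c), note that

$$\sqrt n\,r_n^5=|b(p)|^{-5/2}(n^{1/10}s_n)^{-15/2}\to\infty. \tag{4.8}$$

Thus $r_n\gg n^{-1/10}\gg s_n$ and $\hat\kappa_3/r_n^3\to_p0$. Since $\sqrt n\kappa_{5,n}\to0$ and $N$ is symmetric,

$$\hat\rho/r_n^2=\sqrt n\,\hat\kappa_5\,|\kappa_{3,n}|/\hat\kappa_3\to_dN.$$

With probability tending to one, $\hat\kappa_3$ has the sign of $p-1/2$. Part 2 of Lemma 2.1 finishes the proof. □

**Proof of Theorem 3.2.** It suffices to treat subsequences falling under one of the cases (a)–(d) of Theorem 3.1.

*The interval.* In case (a), use Corollary 2.6. In cases (c) and (d), $\sqrt n\,\hat s^5\to_p\infty$, by (4.8) and by $s^*>0$ respectively. Since $\hat\theta_n$ is tight, (2.3) shows that the length is $O_p(1/(\sqrt n\,\hat s^5))=o_p(1)$. The centre has a limit law carried by $\{0,1/2,1\}$, so the coverage tends to zero.

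*The ellipsoid.* The Wald statistic at $\theta_n$ is

$$W_n=U_n^T\Omega(\hat\theta_n)^{-1}U_n,\qquad U_n=\sqrt n\,D\kappa(\hat\theta_n)(\hat\theta_n-\theta_n).$$

Since $\kappa_1=\mu_1+(1-p)s$, the first coordinate of $U_n$ is exactly

$$U_{n,1}=\sqrt n(\hat\kappa_1-\kappa_{1,n})-\sqrt n(\hat p-p)(\hat s-s_n). \tag{4.9}$$

In case (a), the last term is $O_p(1/(\sqrt n\,s_n^9))$. For $k=3,5$, the cumulant $\kappa_k$ is $s_n^k$ times a fixed polynomial in $(p,s/s_n)$. The corresponding coordinates of $U_n$ therefore differ from $\sqrt n(\hat\kappa_k-\kappa_{k,n})$ by $O_p(s_n^{k-10}/\sqrt n)$. If $n^{1/18}s_n\to\infty$, all these errors vanish, and $W_n\to_d\chi_3^2$ by Theorem 2.5.

Now let $n^{1/18}s_n\to0$ and $pq\ne1/6$. We have $W_n\ge U_{n,1}^2/\Omega_{11}(\hat\theta_n)$. Both $\Omega_{11}(\hat\theta_n)$ and the first term of (4.9) are $O_p(1)$ in all four cases. It remains to show that $\sqrt n\,|\hat p-p|\,|\hat s-s_n|\to_p\infty$.

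- In case (a), this quantity multiplied by $\sqrt n\,s_n^9\to0$ converges in law to a positive multiple of $N^2$.
- In case (b), $P=p$ implies $T=1$, and $T=1$ implies $b(P)=b(p)$. The latter, with $T=1$, allows only finitely many values of $N$. So $(P-p)(T-1)\ne0$ almost surely, while $\sqrt n\,s_n\to\infty$.
- In cases (c) and (d), $|\hat p-p|$ is bounded away from zero in probability, and $|\hat s-s_n|$ has exact stochastic order $r_n\gg n^{-1/10}$ or $1$. □

**Proof of Proposition 3.3.** Let $\chi=c+i\kappa_3h$ and $\chi'=c'+i\kappa_3h'$ be the characteristic functions (4.3) of the two centred mixing laws. Their third cumulants agree by the choice of $s_n'$.

Let $G_n$ and $G_n'$ have characteristic functions $e^{-t^2/2}c'$ and $e^{-t^2/2}c$. Each is the convolution of $\mathcal N(0,1)$ with a symmetric law on $[-Cs_n,Cs_n]$. The second derivative of its log-density is $-1$ plus a posterior variance, and so is at most $-1+C^2s_n^2$.

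The two mixtures are Gaussian convolutions of laws on $[-2Cs_n,2Cs_n]$ with characteristic functions $c'\chi$ and $c\chi'$. These differ by $i\kappa_3(c'h-ch')=O(t^5)$, so the first four moments agree. For large $n$, Taylor's formula bounds the difference of the two densities by $C's_n^5(1+|x|^5)e^{|x|-x^2/2}$. Each density is at least a constant times $e^{-|x|-x^2/2}$. Their $\chi^2$ divergence is therefore $O(s_n^{10})=o(1/n)$, which proves the claim. □

**Computation for Example 3.4.** At $s=0$, the limit of $\sqrt n(\hat\kappa_5-\kappa_{5,n})$ is the last coefficient in the regression of $Z$ on $\phi t,\,-\phi t^3/6,\,\phi t^5/120$. The polynomial $L(t)=t^4-3t^2+3/4$ is orthogonal to $1$ and $t^2$ for the weight $e^{-t^2}$ on $(0,\infty)$, and has squared norm $3\sqrt\pi/4$. Hence $\omega^2=E\psi(X)^2$ for $X\sim G$, where

$$\psi(x)=\frac{160}{\sqrt\pi}\int_0^\infty e^{-t^2/2}L(t)\frac{\sin tx}{t}\,dt=160\sqrt\pi\Big\{\tfrac34\big(G(x)-\tfrac12\big)-x^3g(x)\Big\}.$$

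The stated value follows from

$$E\big(G(X)-\tfrac12\big)^2=\frac1{12},\qquad E\big[X^3g(X)\big(G(X)-\tfrac12\big)\big]=\frac1{3\sqrt3\,\pi},\qquad E\big[X^6g(X)^2\big]=\frac5{18\sqrt3\,\pi}.\quad\square$$
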